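# A storage–matvec tradeoff for Krylov trace estimation with inexact products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many matrix-vector products are needed to estimate the trace of a positive semidefinite $d\times d$ matrix to relative error $\epsilon$ when only $s$ vectors can be stored. We consider algorithms that handle vectors only through Gaussian sampling, products with the matrix, linear combinations and inner products, and that cannot regenerate a discarded sample. Products have relative accuracy $\delta>0$. For $d\ge1/\epsilon$, we prove that every such algorithm needs $\Omega(\epsilon^{-3/2}s^{-1/2}/\log^7(d/\delta))$ products and samples in total. The same bound holds for the traces of matrix functions such as $A^{1/2}$ and $\log(I+A)$. For the trace itself we give an algorithm that matches the bound up to logarithmic factors, when $5\le s\le1/\epsilon$ and $\delta$ is polynomially small. In contrast, deflating $s$ vectors and sampling the remainder, as restarted Krylov-aware trace estimation does, takes order $\epsilon^{-2}/s$ products in the worst case.

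## 1. Introduction

Let $A\in\mathbb R^{d\times d}$ be positive semidefinite (PSD) and available through matrix-vector products (matvecs). We ask how a limit on storage affects the cost of estimating $\operatorname{tr}f(A)$.

Two endpoints are well understood for $f(x)=x$. Averaging quadratic forms $\psi^TA\psi$ gives relative error $\epsilon$ with $O(\epsilon^{-2})$ matvecs and $O(1)$ stored vectors. Hutch++ [12] first deflates a subspace of dimension $O(1/\epsilon)$. It needs only $O(1/\epsilon)$ matvecs, but it stores that subspace.

Chen and Hallman [2] showed that deflation for $f(A)$ is much cheaper in matvecs when the deflated space is an entire block Krylov space. Storage can then become the bottleneck. They therefore also gave a restarted method with a deflation space of fixed dimension, and singled it out for further study. This raises the question of what any Krylov-type method can achieve with $s$ stored vectors.

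**Contributions.** We answer this question for $\operatorname{tr}A$, up to logarithmic factors, in the model of Section 2.1. The model contains the algorithms of [2], allows arbitrary adaptivity, and measures storage in vectors of length $d$. It counts both matvecs and Gaussian samples. Products have relative accuracy $\delta$, and discarded samples cannot be regenerated. When $5\le s\le1/\epsilon\le d$, $\delta\le c\epsilon^7/d$, and $d/\delta$ is polynomial in $1/\epsilon$, the optimal cost is
$$\widetilde\Theta\big(\epsilon^{-3/2}s^{-1/2}\big).$$

Our main result is the lower bound, Theorem 3.1, which also covers a class of matrix functions. It shows that, in this model and range, the Hutch++ rate requires nearly as much storage as Hutch++ uses. The matching algorithm is analyzed in Theorem 3.7. With five vectors it costs $\widetilde O(\epsilon^{-3/2})$ and performs no deflation at all. Section 4 adapts it to partition functions, the motivating application of [2]. All proofs are in Section 5.

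### 1.1. Motivating example

Let $A$ be an orthogonal projector of rank $2s$, with $d\ge10s$. Deflate any subspace of dimension at most $s$. The remainder has trace at most $2s$ and at least $s$ eigenvalues equal to one. By the variance formula in [2, §3.1], an average of $m$ normalized Gaussian probes of the remainder has variance at least $s/(2m)$. Relative root-mean-square error $\epsilon$ therefore requires
$$m\ge \frac1{8s\epsilon^2},$$
however many restarts are used to choose the subspace.

One might guess that $\epsilon^{-2}/s$ is the true tradeoff. However, this matrix is easy: its trace is an integer, so $O(s)$ probes followed by rounding recover it exactly with good probability. The eigenvalue counting function of *every* matrix is integer-valued, and our algorithm exploits this. It reduces the overhead relative to Hutch++ from $1/(\epsilon s)$ to about the square root of that quantity. The lower bound shows that the square root cannot be improved in our model.

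### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. The product $\pi_m(X)=\sigma_1(X)\cdots\sigma_m(X)$ is submultiplicative in $X$. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $c$ is a small absolute constant. Tildes hide logarithmic factors.

## 2. Background

### 2.1. Algorithms with limited storage

An **$s$-vector algorithm** holds $s$ vectors in $\mathbb R^d$, initially zero. It has unlimited scalar memory, scalar randomness and exact scalar arithmetic. At no cost, it may read inner products of stored vectors and replace stored vectors by linear combinations of them. At unit cost, it may overwrite a stored vector by either

- a fresh standard Gaussian vector, or
- a **$\delta$-accurate product** with a stored vector $v$, meaning a vector $y$ with $\|y-Av\|\le\delta\|A\|\|v\|$.

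It has no other access to vectors. Its **cost** is the maximum number of unit-cost steps. It must succeed for every rule, possibly randomized, that chooses the product errors from the past.

The model includes block Lanczos with restarts or reorthogonalization, the estimators of [2], and the Gaussian versions of Hutch++ and XTrace [6]. These methods use at least one matvec per sample, so charging for samples at most doubles their cost.

The model excludes access to coordinates and replay of random vectors from a seed. Some such restriction is necessary. For example, Nyström++ [16] needs only the numbers $\omega_i^TA\omega_j$ and $\omega_i^TA^2\omega_j$ for $O(1/\epsilon)$ random vectors. With replay, these can be collected using $O(1)$ stored vectors, $O(1/\epsilon)$ matvecs and $O(\epsilon^{-2})$ regenerations.

### 2.2. Gaussian and Wishart matrices

For symmetric $X$ and standard Gaussian $\psi$, the form $\psi^TX\psi$ has mean $\operatorname{tr}X$ and variance $2\|X\|_F^2$. Let $\Omega$ be standard Gaussian with $k$ columns, and let $\Omega'$ be standard Gaussian of size $k\times(k+p)$, with $k\ge2$ and $p\ge4$. By [8, §10.1], for fixed $X$ and $u\ge1$,
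$$\mathbb E\|X\Omega\|\le\sqrt k\|X\|+\|X\|_F,\qquad \mathbb P\Big(\|\Omega'^\dagger\|\ge \frac{e\sqrt{k+p}}{p+1}u\Big)\le u^{-p}.\tag{2.1}$$

For real $\nu>b-1$, the Wishart law $W_b(\nu)$ has density proportional to $(\det G)^{(\nu-b-1)/2}e^{-\operatorname{tr}G/2}$ on positive definite $b\times b$ matrices. For integer $\nu$, it is the law of the Gram matrix of $b$ standard Gaussian vectors in $\mathbb R^\nu$. Degrees of freedom add under independent sums, and $\det G$ is a product of independent $\chi^2_{\nu-i}$ variables, $0\le i<b$ [13]. For $\nu>b+3$ we have [17]
$$\mathbb EG^{-1}=\frac{I}{\nu-b-1},\qquad \mathbb EG^{-2}=\frac{(\nu-1)I}{(\nu-b)(\nu-b-1)(\nu-b-3)}.\tag{2.2}$$

Suppose we observe a statistic of an exponential family with parameter $\theta\in[0,1]$. Its Fisher information $\mathcal I(\theta)$ is the second moment of the conditional expectation of the score given the statistic. Integrating $\partial_\theta\sqrt{p_\theta}$ shows that its laws at the two endpoints have affinity
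$$\int\sqrt{p_0p_1}\ \ge\ 1-\tfrac18\sup_\theta\mathcal I(\theta).\tag{2.3}$$
Laws with affinity at least $1-u$ have total variation distance at most $\sqrt{2u}$.

## 3. The storage–matvec tradeoff

### 3.1. Main lower bound

**Theorem 3.1.** *Let $\epsilon,\delta\in(0,1/2)$, $s\ge1$ and $d\ge1/\epsilon$. Suppose that $f(0)=0$, $f(1)>0$, and $0\le f(x)\le xf(1)$ for $x\ge1$. Consider an $s$-vector algorithm with $\delta$-accurate products that, for every PSD $A\in\mathbb R^{d\times d}$, estimates $\operatorname{tr}f(A)$ to relative error $\epsilon$ with probability at least $2/3$. Its cost $N$ satisfies*
$$N\gtrsim\max\Big\{\frac1\epsilon,\ \frac{\epsilon^{-3/2}s^{-1/2}}{\log^7(d/\delta)}\Big\}.$$

Examples are $f(x)=x$, $\sqrt x$, $\log(1+x)$ and $x/(1+x)$.

The idea is to make the algorithm decide whether the eigenvalue $1$ has multiplicity $K$ or $K+1$, where $K\approx1/\epsilon$. This takes about $K$ probes from which the larger eigenvalues have been filtered out. Those eigenvalues extend up to about $K/s$, and each eigenspace is too large to store. Product errors keep returning to these eigenspaces, so filtering takes about $\sqrt{K/s}$ steps per probe. The work is to show that no adaptive mixing or reuse of probes does better.

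**The hard pair.** Set
$$w=\log\frac d\delta,\quad K=\Big\lfloor\frac1{24\epsilon w^3}\Big\rfloor,\quad L=\sqrt{K/s},\quad b=\lceil sL\rceil,\quad \eta=\frac1{2w^2},\quad\Delta=e^{8w}.$$
For the rest of this subsection, assume that
$$w\text{ exceeds a large absolute constant, and } L\ge w^2.\tag{3.1}$$

Let $x_j=e^{j\eta}$ for $0\le j\le J$, where $J$ is the largest index with $x_J\le L^2/2$. Let $x_{-1}=0$. For $\theta\in\{0,1\}$, let $A_\theta$ have eigenvalue $x_j$ with multiplicity $r_j$ and eigenprojector $P_j$. Here
$$r_0=K+\theta,\qquad r_j=\lceil K/x_j\rceil\quad(j\ge1),$$
and the kernel fills the remaining dimensions. Since $J+1\le2w^3$,
$$\operatorname{rank}A_\theta\le\operatorname{tr}A_\theta\le2K(J+1)+1\le\frac1{4\epsilon}.\tag{3.2}$$

Put $\nu_j=r_j-s$, $\rho_{-1}=K$, and $\rho_j=K/x_j$ for $j\ge0$. Let $\mathcal J=\{j\ge-1:x_j\le L/24\}$. Then
$$\nu_j\ge\rho_j/2\ \text{ for all }j,\qquad \nu_j\ge6b\ \text{ for }j\in\mathcal J.\tag{3.3}$$

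**Errors and epochs.** We answer a product with $v$ by $Av+\delta\|v\|g/(2\sqrt d)$, where $g$ is a fresh standard Gaussian vector. This is $\delta$-accurate whenever $\|g\|\le2\sqrt d$. After rescaling, both kinds of unit-cost step return
$$z=Av+g,\qquad \|v\|\in\{0,\,2\sqrt d/\delta\}.$$

Divide the run into *epochs* of $b$ steps, padding the last with unused samples. In a given epoch, let $Y$ and $Y'$ be the initial and final stored blocks. Let $Z=[z_1,\dots,z_b]$ and $\Gamma=[g_1,\dots,g_b]$. Tracking the coefficients of all linear combinations gives
$$[v_1,\dots,v_b]=YX+ZH,\qquad Y'=YX'+ZS,$$
where $H\in\mathbb R^{b\times b}$ is strictly upper triangular and $S\in\mathbb R^{b\times s}$. Define the matrix polynomial
$$R(x)=(I-xH)^{-1}.$$
Only $s$ vectors survive each step, so
$$\operatorname{rank}H_{1:t,\;t+1:b}\le s\quad\text{for every }t.\tag{3.4}$$

The *record* of an epoch consists of all inner products among the columns of $Y$ and $Z$, together with the matrices $Y'^TP_jY'$ for all $j$. This is more than the algorithm sees. We place its scalar randomness in the record before the first epoch.

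**Lemma 3.2.** *Condition on the earlier records. The next record and the matrices $H,S$ are functions, not depending on $\theta$, of two ingredients:*

1. *auxiliary randomness whose law does not depend on $\theta$;*
2. *$b+1$ rounds of adaptively chosen linear measurements of matrices $G_j\sim W_b(\nu_j)$, $j\in\mathcal J$, which are independent of each other and of the auxiliary randomness.*

*Every linear combination of these measurements has the form $\sum_{j\in\mathcal J}\langle F_j,G_j\rangle$, where*
$$F_j=R(x_j)\,(C+SC_jS^T)\,R(x_j)^T\tag{3.5}$$
*for some symmetric matrices $C$ and $C_j$.*

For each $j\ge0$, split $\{1,\dots,b\}$ into consecutive blocks of length $\nu_j$, the last possibly shorter. Let $H^{(j)}$ be the corresponding block-diagonal part of $H$. Call $H$ **stable** if every column of $H$, and of each $(I-x_jH^{(j)})^{-1}$, has norm at most $e^{7w}$. These matrices then have Frobenius norm at most $\Delta$.

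**Lemma 3.3.** *Suppose $N\le d^2$. For either value of $\theta$, with probability at least $0.99$, every $g$ has norm at most $2\sqrt d$ and $H$ is stable in every epoch.*

Stability lets us extend bounds from the point $x_j$ to the tiny interval
$$I_j=\{x_je^u:|u|\le\Delta^{-3}\}.$$
The next lemma, of Bernstein–Walsh type, says that these intervals constrain a polynomial almost as strongly as their convex hull does.

**Lemma 3.4.** *Let $a=x_{j_0}\le x_J/e$, with $j_0\ge0$. There are positive weights $\omega_j\lesssim\eta\sqrt{a/x_j}$, $j_0\le j\le J$, with sum one, such that every nonzero polynomial $p$ of degree at most $n$ satisfies*
$$\log|p(1)|\le\sum_j\omega_j\max_{I_j}\log|p|+O\big(nw\sqrt{a/x_J}\big).$$

We apply it to minors of a matrix polynomial. Their degree is at most $2b$ whatever their size, which forces all probes to share a single budget.

**Lemma 3.5.** *Let $H$ be stable and satisfy (3.4). If the matrices (3.5) satisfy $\sum_{j\in\mathcal J}\rho_j\|F_j\|_F^2\le1$, then*
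$$|\operatorname{tr}(F_0-F_{-1})|\lesssim w\sqrt{s/K}.$$

The stability conditions on column $t$ involve only the first $t$ columns of $H$, so they can be checked before step $t$. The *stopped algorithm* gives up when a condition would fail. It sets that column, all later columns and its final stored block to zero. Its matrix $H$ is always stable and satisfies (3.4).

**Lemma 3.6.** *For the stopped algorithm and any earlier records, the laws of the next record under $A_0$ and $A_1$ have affinity at least $1-O(sw^2/K)$.*

### 3.2. A matching algorithm

After deflation and scaling, we will have a matrix $0\preceq B\preceq I$ with $\operatorname{tr}B\lesssim s$. Let $\lambda_i$ be its eigenvalues and let $\Phi(t)=\#\{i:\lambda_i>t\}$. For any $t_0\in[0,1]$,
$$\operatorname{tr}B=\sum_i\min(\lambda_i,t_0)+\int_{t_0}^1\Phi(t)\,dt.\tag{3.6}$$
We estimate $\Phi(t)$ and round it to an integer. The expected error after rounding is controlled by the bias and the *variance* of the estimate. This improves on the standard deviation when the variance is small.

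Write $x(\phi)=\sin^2(\phi/2)$ and
$$u_n(\phi)=\Big(\frac{\sin(n\phi/2)}{n\sin(\phi/2)}\Big)^2.$$
Let $\kappa_n$ be the Jackson kernel, the probability density on $[-\pi,\pi]$ proportional to $u_n^2$. Define
$$p_{t,n}(x(\phi))=(1-u_n(\phi))\int_{-\pi}^{\pi}\kappa_n(\xi)\,\mathbf 1\{x(\phi-\xi)>t\}\,d\xi.$$
The right side is an even trigonometric polynomial. Thus $p_{t,n}$ is a polynomial of degree at most $3n$, and it maps $[0,1]$ into $[0,1]$.

**Algorithm 1 (rounded multilevel trace estimation).** The parameters are powers of two $n_0\le M$. Put $t_0=x(1/n_0)$, and let $n_\ell=2^\ell n_0$ for $0\le\ell<\Lambda:=1+\log_2(M/n_0)$.

1. Compute a rough estimate $\hat\tau$ of $\operatorname{tr}A$ from a constant number of Gaussian probes.
2. If $s\ge13$, let $k=\lfloor(s-5)/2\rfloor$, sample a Gaussian $\Omega\in\mathbb R^{d\times2k}$, and let $Q$ be an orthonormal basis for the computed $A\Omega$. Otherwise let $Q$ be empty. Compute $t_{\rm defl}=\operatorname{tr}(Q^TAQ)$.
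3. Put $P=I-QQ^T$, $\gamma=C_0\hat\tau/s$ and $B=PAP/\gamma$, where $C_0$ is a large constant.
4. For each $\ell$, sample $M/n_\ell$ Gaussian probes, one at a time. Compute their Chebyshev moments with respect to $I-2B$ up to degree $3n_\ell$. For a polynomial $q$ of at most this degree, let $\mathcal E_\ell(q)$ be the average of $\psi^Tq(B)\psi$ over these probes.
5. Put $q_{t,0}=p_{t,n_0}$ and $q_{t,\ell}=p_{t,n_\ell}-p_{t,n_{\ell-1}}$ for $\ell\ge1$. Set $\hat\Phi(t)=\sum_\ell\mathcal E_\ell(q_{t,\ell})$.
6. Return $t_{\rm defl}+\gamma\,t_{\rm rem}$, where
$$t_{\rm rem}=\mathcal E_0(x)+\int_{t_0}^1\big(\operatorname{round}\hat\Phi(t)-\hat\Phi(t)\big)\,dt.$$

Thus $t_{\rm rem}$ is the usual quadratic estimator plus an integrated rounding correction. Step 4 is a three-term recurrence and needs at most five vectors besides $Q$. Steps 5 and 6 involve only scalars.

**Theorem 3.7.** *Let $5\le s\le1/\epsilon$ and $\delta\le c\epsilon^7/d$. For suitable $n_0\asymp(\epsilon s)^{-1/2}$ and $M\asymp n_0\epsilon^{-1}\log(1/\epsilon)$, Algorithm 1 is an $s$-vector algorithm of cost*
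$$O\big(\epsilon^{-3/2}s^{-1/2}\log^2(1/\epsilon)\big).$$
*For every PSD $A$, it estimates $\operatorname{tr}A$ to relative error $\epsilon$ with probability at least $2/3$ from $\delta$-accurate products.*

### 3.3. Relation to past work

At constant failure probability, the known matvec lower bounds for PSD trace estimation [10, 12, 20] are at most of order $1/\epsilon$, as they must be when storage is unrestricted. The $\Omega(\epsilon^{-2})$ bound of [19] applies when only quadratic forms are returned. Chewi et al. [3] and Dereziński, Epperly and Meyer [4] prove lower bounds for spectral sums in terms of polynomial degree, by reducing adaptive algorithms to block Krylov methods. We share their use of a common spectrum with different multiplicities, and of the resulting Wishart matrices. Their reduction does not track storage. The analysis of Krylov-aware low-rank approximation in [15] gives upper bounds without a storage limit. We know of no earlier lower bound for trace estimation in terms of the number of stored vectors.

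Cutting a computation into epochs is a classical device for time–space tradeoffs [1], and it is also used for memory–query tradeoffs in optimization [11]. Replacing eigenvalues by tiny intervals is inspired by Greenbaum's analysis of finite-precision Lanczos [7]. Here it has to be justified for arbitrary adaptive recurrences.

Algorithm 1 uses Jackson-damped Chebyshev expansions [18], stochastic eigenvalue counts [5], and the multilevel sampling of Hallman and Troester [9]. Musco et al. [14] use Chebyshev moments with degree-dependent accuracy to estimate a spectral density to Wasserstein error $\widetilde O(\|A\|/N)$ from $N$ matvecs. For the trace, their bound gives additive error $\widetilde O(d\|A\|/N)$. Rounding is what lets us obtain relative error at a cost independent of $d$.

## 4. A variant for partition functions

The value of storage depends on $f$. Consider $Z(\beta)=\operatorname{tr}e^{-\beta A}$ with $0\preceq A\preceq I$. We assume $Z(\beta)\ge1/e$, which holds once the ground state energy has been shifted into $[0,1/\beta]$. The standard worst-case bound for Hutch++ with Lanczos is then $\widetilde O(\sqrt\beta/\epsilon)$ matvecs, with order $1/\epsilon$ deflation vectors. Rounding attains this bound with five vectors.

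**Proposition 4.1.** *Let $0\preceq A\preceq I$, $\beta\ge1$, $Z(\beta)\ge1/e$ and $\epsilon\in(0,1/2)$. There is a $5$-vector algorithm of cost $N=O(\sqrt\beta\,\epsilon^{-1}\log^{7/2}(d/\epsilon))$ that estimates $Z(\beta)$ to relative error $\epsilon$ with probability at least $2/3$, provided $\delta\le c\epsilon/(dN^3)$.*

## 5. Proofs

### Proof of Lemma 3.2

The matrices $D_j=(Y^TP_jY)^{1/2}$ are determined by the earlier records. Choose $O_j$ with $s$ orthonormal columns in the range of $P_j$, such that $P_jY=O_jD_j$. The projector $\Pi_j=P_j-O_jO_j^T$ has rank $\nu_j$ and annihilates $Y$. Put
$$\Xi_j=O_j^T\Gamma,\qquad G_j=\Gamma^T\Pi_j\Gamma.$$
Given the entire past, these matrices are independent. Each $\Xi_j$ is standard Gaussian, and $G_j$ is Wishart with $\nu_j$ degrees of freedom, possibly singular if $j\notin\mathcal J$. Take all the $\Xi_j$, and the $G_j$ with $j\notin\mathcal J$, as auxiliary randomness. Its law does not depend on $\theta$, because $-1,0\in\mathcal J$.

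Projecting the identity $Z=A(YX+ZH)+\Gamma$ gives
$$O_j^TZ=(x_jD_jX+\Xi_j)R(x_j),\qquad \Pi_jZ=\Pi_j\Gamma R(x_j).\tag{5.1}$$
The first expression involves only known quantities. Hence the inner products available after step $t$ are determined by the leading $t\times t$ block of
$$\sum_{j\in\mathcal J}R(x_j)^TG_jR(x_j).$$
This block is linear in the $G_j$. Its coefficients depend only on the first $t$ columns of $H$, which are chosen before $z_t$ is returned.

Finally, the matrices $Y'^TP_jY'$ are determined by one more round, which measures $S^TR(x_j)^TG_jR(x_j)S$ for each $j\in\mathcal J$. Pairing the first group of measurements with $C$ and the last with the $C_j$ gives (3.5). ∎

### Proof of Lemma 3.3

There are at most $2d^2$ steps, and $\mathbb P(\|g\|>2\sqrt d)\le e^{-d/2}$. If no $g$ is this large, then every $z$ has norm at most $2d^{3/2}/\delta$.

Fix $j\ge0$ and a block $T$ of its partition. Let $\Pi$ project onto the vectors in the range of $P_j$ that are orthogonal to all vectors stored just before $T$. This projector has rank at least $\nu_j\ge|T|$ and is independent of $\Gamma_{:,T}$. For $t\in T$, the input $v_t$ is a combination of those stored vectors plus $Z_{:,T}H_{T,t}$. Therefore
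$$\Pi Z_{:,T}=\Pi\Gamma_{:,T}(I-x_jH_{T,T})^{-1}.$$
Also, (5.1) at $x_{-1}=0$ gives $\Pi_{-1}v_t=\Pi_{-1}\Gamma H_{:,t}$. Suppose all the matrices $\Pi\Gamma_{:,T}$ and $\Pi_{-1}\Gamma$ have least singular value at least $d^{-5}$. Then every column in the definition of stability has norm at most $2d^{13/2}/\delta\le e^{7w}$.

In a basis of its projector's range, each of these matrices is conditionally Gaussian, with $\ell\le d$ columns and at least $\ell$ rows. Its least singular value is at least $\ell^{-1/2}$ times the least distance from a column to the span of the others. Each such distance stochastically dominates the absolute value of a standard normal variable. The least singular value is therefore below $d^{-5}$ with probability at most $d^{-7/2}$.

There are at most $2d^3$ such matrices. The total failure probability is at most $2d^2e^{-d/2}+2d^{-1/2}$. This is below $0.01$, since $d\ge K\ge w^4$. ∎

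### Proof of Lemma 3.4

Let $\alpha=1/2-1/w$, and take $\omega_j$ proportional to $x_j^{-\alpha}$. Since $e\le x_J/a\le e^w$, we have $\omega_j\lesssim\eta(a/x_j)^\alpha\lesssim\eta\sqrt{a/x_j}$. Let $\omega$ be the measure that spreads mass $\omega_j$ over $I_j$, uniformly in $\log x$. Define
$$\varphi(z)=\log|1-z|-\int\log|x-z|\,d\omega(x).$$
The difference $\log|p(1)|-\int\log|p|\,d\omega$ is the sum of $\varphi$ over the roots of $p$. It suffices to show that $\varphi\le O(w\sqrt{a/x_J})$ on $\mathbb C$. The function $\varphi$ is upper semicontinuous, is subharmonic off the support of $\omega$, and tends to zero at infinity. By the maximum principle, we need only consider $z=e^v\in I_j$.

Put $k(t)=-\log(1-e^{-t})$. We have $\log|1-z|\le v$ and $\log|e^u-e^v|=\max(u,v)-k(|u-v|)$. Hence
$$\varphi(z)\le\int\big[k(|u-v|)-(u-v)_+\big]\,d\omega(e^u).$$
On $I_j$, the integrand has average at most $\log\Delta^3+2=24w+2$. On $I_{j+l}$ with $l\ne0$, replacing $u-v$ by $l\eta$ changes the integrand by $O(\Delta^{-3}/\eta)$. Since $k\ge0$ and $\omega_{j+l}=\omega_je^{-\alpha l\eta}$,
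$$\varphi(z)\le\omega_j\Big[24w+2+\sum_{l\ne0}k(|l|\eta)e^{-\alpha l\eta}-\sum_{l\ge1}l\eta e^{-\alpha l\eta}\Big]+\omega_j\sum_{l>J-j}l\eta e^{-\alpha l\eta}+O(\Delta^{-3}/\eta).$$

Expanding $k(t)=\sum_{i\ge1}e^{-it}/i$ and using $\sum_{l\ge1}e^{-ly}\le1/y$ gives
$$\sum_{l\ne0}k(|l|\eta)e^{-\alpha l\eta}\le\frac1\eta\sum_{i\ge1}\frac2{i^2-\alpha^2}\le\frac4\eta.$$
On the other hand,
$$\sum_{l\ge1}l\eta e^{-\alpha l\eta}=\frac{\eta}{4\sinh^2(\alpha\eta/2)}\ge\frac1{\alpha^2\eta}-\frac\eta{12}\ge\frac4\eta+32w-1.$$
The bracket is therefore negative. Since $(J-j)\eta\le w$, the remaining terms are $O(\omega_Jw/\eta+\Delta^{-3}/\eta)=O(w\sqrt{a/x_J})$. ∎

### Proof of Lemma 3.5

Absorb $SC_{-1}S^T$ into $C$. Since $R(0)=I$, we then have $C=F_{-1}$ and $\|C\|_F\le K^{-1/2}$. Define the symmetric matrix polynomials
$$F(x)=R(x)CR(x)^T,\qquad\Psi(x)=\frac{F(x)-C}{x}.$$
For $j\in\mathcal J$, the difference $F(x_j)-F_j$ has rank at most $s$. We will prove that
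$$\sigma_m(\Psi(1))\lesssim\frac1{\sqrt{Km}}\Big(\frac{sw}m+\frac w{\sqrt L}\Big)\qquad(sw\le m\le b).\tag{5.2}$$

Fix such an $m$. The number $a_*=\min\{(m/(sw))^2,\,L/w^2\}$ is at least one. Choose a node $a=x_{j_0}\in[a_*/2,a_*]$, and put $\mu=\sqrt{200/(Kam)}$. Note that $\mu\ge1/\Delta$ and $a\le x_J/e$.

For $x\in I_j$ we have $|x-x_j|\le\Delta^{-2}/2$. Stability and a Neumann series give
$$(I-xH^{(j)})^{-1}=E\,(I-x_jH^{(j)})^{-1}\quad\text{for some }E\text{ with }\|E\|\le2.\tag{5.3}$$

*Step 1: intervals with $j\in\mathcal J$ and $j\ge j_0$.* Here $H^{(j)}=H$ by (3.3), so $F(x)=EF(x_j)E^T$ on $I_j$. Up to a matrix of rank at most $s$, $\Psi(x)$ therefore equals $(EF_jE^T-C)/x$. The latter has Frobenius norm at most $10/\sqrt{Kx_j}$. Also $\|\Psi(x)\|\le\Delta^3$. Weyl's inequality and the arithmetic–geometric mean inequality, with $m\ge2s$, give
$$\pi_m(\Psi(x))\le\Delta^{3s}\Big(\frac{100}{Ka(m-s)}\Big)^{(m-s)/2}\le\mu^m\Delta^{4s}.\tag{5.4}$$

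*Step 2: intervals with $j\notin\mathcal J$.* The first block column of $H-H^{(j)}$ is zero. Each other block column has rank at most $s$, by (3.4). Thus
$$e_j:=\operatorname{rank}(H-H^{(j)})\le sb/\nu_j\le2sbx_j/K.$$
For $x\in I_j$, write
$$R(x)=W^{-1}(I-xH^{(j)})^{-1},\qquad W=I-x(I-xH^{(j)})^{-1}(H-H^{(j)}).$$
The matrix $W$ is unit upper triangular, so $\det W=1$. At most $e_j$ of its singular values exceed one, and $\|W\|\le\Delta^3$ by (5.3). For every $i\le b$ it follows that
$$\pi_i(W^{-1})=\pi_{b-i}(W)\le\Delta^{3e_j},\qquad \pi_i(F(x))\le\Delta^{6e_j}(2\Delta)^{2i}.$$
Since $\sigma_i(\Psi(x))\le4\max\{1,\sigma_i(F(x))\}$, we obtain
$$\pi_m(\Psi(x))\le\Delta^{3m+6e_j}\le\mu^m\Delta^{4m+6e_j}.\tag{5.5}$$

*Step 3: a scalar polynomial.* Let $U$ contain orthonormal eigenvectors for the $m$ eigenvalues of $\Psi(1)$ of largest modulus. Put $p(x)=\det(U^T\Psi(x)U)$. Then $|p(x)|\le\pi_m(\Psi(x))$ and $|p(1)|\ge\sigma_m(\Psi(1))^m$. We may assume $p(1)\ne0$. Taking a Schur complement shows that
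$$x^mp(x)=\det\begin{pmatrix}I-xH&-C&0\\0&I-xH^T&-U\\U^T&0&-U^TCU\end{pmatrix},$$
because the leading $2b\times2b$ block has determinant one. Hence $\deg p\le2b$.

The weights of Lemma 3.4 satisfy
$$\sum_{j\notin\mathcal J}\omega_j\lesssim\sqrt{a/L},\qquad\sum_{j\notin\mathcal J}\omega_je_j\lesssim\frac{sb}K\sqrt{ax_J}\lesssim s\sqrt a.$$
Also $b\sqrt{a/x_J}\lesssim s\sqrt a$. Applying that lemma with (5.4) and (5.5) yields
$$m\log\sigma_m(\Psi(1))\le m\log\mu+O\big(sw\sqrt a+mw\sqrt{a/L}\big).$$
The last term is $O(m)$ by the choice of $a$. Thus $\sigma_m(\Psi(1))\lesssim\mu$, which is (5.2).

*Step 4: summation.* The matrix $F_0-F_{-1}$ has Frobenius norm at most $2/\sqrt K$, and it differs from $\Psi(1)$ by rank at most $s$. Bound the sum of its first $\lceil sw\rceil+s$ singular values by Cauchy–Schwarz. Bound the others by Weyl's inequality and (5.2). This gives
$$|\operatorname{tr}(F_0-F_{-1})|\lesssim\sqrt{\frac{sw}K}+\frac1{\sqrt K}\sum_{sw\le m\le b}\Big(\frac{sw}{m^{3/2}}+\frac w{\sqrt{Lm}}\Big)\lesssim w\sqrt{\frac sK}.\qquad∎$$

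### Proof of Lemma 3.6

Fix the auxiliary randomness of Lemma 3.2. Revealing it can only decrease the affinity, so it suffices to prove the bound for each fixed value. Let $\theta$ range over $[0,1]$ by allowing real degrees of freedom $\nu_0$ and $\nu_{-1}$. By (2.3), it suffices to show that the measurements have Fisher information $O(sw^2/K)$.

Let $e^{-V}$ be the density of $G=(G_j)_{j\in\mathcal J}$. Extended by zero, it is twice continuously differentiable and rapidly decreasing. Give the space of tuples of symmetric matrices the Euclidean norm $\|E\|_*^2=\sum_j\|E_j\|_F^2/\rho_j$. By (3.3),
$$\nabla^2V[E,E]=\sum_j\frac{\nu_j-b-1}2\operatorname{tr}\big((G_j^{-1}E_j)^2\big)\le\max_j\big(\nu_j\|G_j^{-1}\|\big)^2\,\|E\|_*^2.\tag{5.6}$$
The maximum has expectation $O(1)$. Indeed, $G_j$ is distributed as a $W_b(\lfloor\nu_j\rfloor-b)$ matrix plus a PSD matrix. So (2.1) gives $\mathbb P(\nu_j\|G_j^{-1}\|>C_1u)\le u^{-b}$ for $u\ge1$ and an absolute constant $C_1$. A union bound suffices, since $|\mathcal J|\le2w^3+1\le2^b$.

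*Step 1: replacing the score by a translation.* Let $h$ be the tuple with $I$ in position $0$, $-I$ in position $-1$, and zeros elsewhere. The score for $\theta$ is $y_0-y_{-1}$, where $y_j$ is the centered version of $\frac12\log\det G_j$. Similarly, $\partial_hV=y'_0-y'_{-1}$, where $y'_j$ is the derivative of $V$ in the direction $I$ in position $j$.

The product formula for $\det G_j$ and the estimate $\operatorname{Var}\log\chi^2_\nu=2/\nu+O(\nu^{-2})$ determine $\mathbb Ey_j^2$. Integration by parts gives
$$\mathbb E\,y_jy_j'=\tfrac12\mathbb E\operatorname{tr}G_j^{-1},\qquad \mathbb E\,y_j'^2=\tfrac12(\nu_j-b-1)\,\mathbb E\operatorname{tr}G_j^{-2}.$$
Using (2.2), all three moments equal $b/(2\nu_j)+O(b^2/\nu_j^2)$. Hence the score differs from $\partial_hV$ by a variable with second moment $O(b^2/K^2)=O(s/K)$.

*Step 2: adaptivity.* Let $\mathcal F_t$ be generated by the first $t$ rounds of measurements. Let $\mathcal K_t$ be the common kernel of the functionals used in those rounds. This subspace is $\mathcal F_{t-1}$-measurable. By induction on $t$, the law of $G$ given $\mathcal F_t$ has density proportional to $e^{-V}$ on a translate of $\mathcal K_t$.

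Let $E\in\mathcal K_t$ and $E'$ be bounded $\mathcal F_t$-measurable tuples. The integrals of $\partial_Ee^{-V}$ and $\partial_E\partial_{E'}e^{-V}$ over that translate vanish. Therefore
$$\mathbb E[\partial_EV\mid\mathcal F_t]=0,\qquad\mathbb E[\partial_EV\,\partial_{E'}V]=\mathbb E\,\nabla^2V[E,E'].\tag{5.7}$$

Let $h^t$ be the orthogonal projection of $h$ onto $\mathcal K_t^\perp$, with $h^0=0$, and write $\bar h=h^{b+1}$. Apply the second identity in (5.7) at time $t-1$, with $E=h^t-h^{t-1}$ and $E'=h^t+h^{t-1}$. Both sides telescope when summed over $t$, giving
$$\mathbb E(\partial_{\bar h}V)^2=\mathbb E\,\nabla^2V[\bar h,\bar h].$$

The norm $\|\bar h\|_*$ is the largest value at $h$ of a combination of measured functionals with dual norm one. The squared dual norm is $\sum_j\rho_j\|F_j\|_F^2$, and the value at $h$ is $\operatorname{tr}(F_0-F_{-1})$. Lemma 3.5 thus gives $\|\bar h\|_*^2\lesssim sw^2/K$ for every outcome. By (5.6), $\mathbb E(\partial_{\bar h}V)^2\lesssim sw^2/K$.

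Finally, the first identity in (5.7) shows that $\partial_hV$ and $\partial_{\bar h}V$ have the same conditional expectation given $\mathcal F_{b+1}$. Jensen's inequality and Step 1 give $\mathcal I(\theta)\lesssim sw^2/K$. ∎

### Proof of Theorem 3.1

We first prove $N\gtrsim1/\epsilon$, for completeness. Since $N\ge1$, we may assume that $\epsilon$ is small. Let $A$ be a projector of rank $k+\theta$, where $k=\lfloor1/(4\epsilon)\rfloor$, and use exact products. A successful estimate determines $\theta\in\{0,1\}$. If $\Gamma$ holds $N$ Gaussian samples, everything the algorithm sees is determined by $\Gamma^TA\Gamma$, $\Gamma^T(I-A)\Gamma$ and its scalar randomness. For $N\le k/2$, these two Wishart matrices have Fisher information $O(N/k)$. So (2.3) forces $N\gtrsim k$.

If (3.1) fails, then $(\epsilon s)^{-1/2}\lesssim w^{7/2}$, and this first bound implies the theorem. The theorem is also immediate if $N>d^2$. Assume therefore that (3.1) holds and $N\le d^2$.

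The two values $\operatorname{tr}f(A_\theta)$ differ by $f(1)$. By (3.2), each lies in $[0,f(1)/(4\epsilon)]$. A successful estimate therefore determines $\theta$.

Our error rule becomes admissible if we return the exact product whenever $\|g\|>2\sqrt d$. By Lemma 3.3, with probability at least $0.99$, neither this change nor stopping affects the run. Hence the complete records of the stopped algorithm under $A_0$ and $A_1$ have total variation distance at least $0.3$.

There are $T=\lceil N/b\rceil$ epochs. Integrating out the records from last to first and using Lemma 3.6 bounds their affinity below by $1-O(Tsw^2/K)$. Thus $T\gtrsim K/(sw^2)\ge w^2$. In particular $T\ge2$, and
$$N\ge\frac{bT}2\gtrsim\frac{KL}{w^2}=\frac{K^{3/2}}{s^{1/2}w^2}\gtrsim\frac{\epsilon^{-3/2}s^{-1/2}}{w^{13/2}}.\qquad∎$$

### Proof of Theorem 3.7

*Step 1: deflation.* Write $\tau=\operatorname{tr}A$, and assume $\tau>0$; if $\hat\tau=0$, the algorithm returns zero. By Chebyshev's inequality and the bound on $\delta$, we have $\tau/2\le\hat\tau\le2\tau$ with probability at least $0.99$.

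If $s<13$, then $\|PAP\|\lesssim\tau/s$ trivially. Otherwise write $A=A_1+A_2$, where $A_1$ is a best rank-$k$ approximation with eigenvector matrix $U$. Then $\|A_2\|\le\tau/k$ and $\|A_2\|_F\le\tau/\sqrt k$. Let the computed sketch be $A\Omega+E$, and put $X=(U^T\Omega)^\dagger U^T$. Since $A_1\Omega X=A_1$ and $P$ annihilates the sketch,
$$\|PA\|\le\|A_2\|+(\|A_2\Omega\|+\|E\|)\,\|X\|.$$
We have $\|E\|\le\delta\tau\|\Omega\|_F$. By (2.1) and Markov's inequality, the right side is $O(\tau/s)$ with probability at least $0.99$.

Condition on these events. For large $C_0$ we have $0\preceq B\preceq I$, $\operatorname{tr}B\lesssim s$ and $\gamma\asymp\tau/s$. The error in $t_{\rm defl}$ is at most $s\delta\tau$.

*Step 2: the filters.* Let $e_{t,n}(x)=|p_{t,n}(x)-\mathbf 1\{x>t\}|$. We claim that for $n\ge n_0$ and $x\in[0,1]$,
$$\int_{t_0}^1e_{t,n}(x)\,dt\lesssim\frac{\min\{\sqrt x,\ n_0x\}}n.\tag{5.8}$$
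Write $x=x(\phi)$ and $t=x(\vartheta)$, with angles in $[0,\pi]$. Then $x\asymp\phi^2$ and $dt\le\vartheta\,d\vartheta$. We have the elementary bounds
$$u_n(\phi)\lesssim(1+n\phi)^{-2},\qquad1-u_n(\phi)\lesssim n^2\phi^2,\qquad\int_{|\xi|\ge y}\kappa_n\lesssim(1+ny)^{-3}.$$
The indicators at $\phi$ and $\phi-\xi$ differ only if $|\xi|\ge|\phi-\vartheta|$. Consequently, $e_{t,n}(x)\lesssim(1+n|\phi-\vartheta|)^{-2}$.

The range $1/n_0\le\vartheta\le2\phi$ therefore contributes $O(\phi/n)$, and it is empty unless $\phi\ge1/(2n_0)$. On the range $\vartheta>2\phi$ we have the stronger bound $e_{t,n}(x)\lesssim\min\{1,n^2\phi^2\}(n\vartheta)^{-3}$. This range contributes $O(\min\{1,n^2\phi^2\}\,n_0/n^3)$. Both contributions satisfy (5.8).

*Step 3: rounding.* For an integer $i$ and real numbers $y,z$,
$$|\operatorname{round}(i+y+z)-i|\le4|y|+16z^2.\tag{5.9}$$
Indeed, the left side is at most $2|y+z|\le4\max\{|y|,|z|\}$, and it vanishes unless this maximum is at least $1/4$.

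Suppose for now that the moments are exact. Then $\mathbb E\hat\Phi(t)=\operatorname{tr}p_{t,M}(B)$, so (5.8) gives
$$\int_{t_0}^1|\mathbb E\hat\Phi-\Phi|\,dt\lesssim sn_0/M.$$
For $\ell\ge1$ we have $q_{t,\ell}^2\le e_{t,n_\ell}+e_{t,n_{\ell-1}}$. Also $q_{t,0}(x)^2\le e_{t,n_0}(x)+\mathbf 1\{x>t\}$. Hence $\int_{t_0}^1q_{t,\ell}(x)^2dt\lesssim n_0x/n_\ell$ at every level, and
$$\int_{t_0}^1\operatorname{Var}\hat\Phi\,dt=\sum_\ell\frac{2n_\ell}M\sum_i\int_{t_0}^1q_{t,\ell}(\lambda_i)^2\,dt\lesssim\frac{\Lambda sn_0}M.$$
Apply (5.9) with $y$ the bias and $z$ the fluctuation. This gives
$$\mathbb E\int_{t_0}^1|\operatorname{round}\hat\Phi-\Phi|\,dt\lesssim\Lambda sn_0/M.$$

*Step 4: the remaining term.* The quantity $\mathcal E_0(x)-\int_{t_0}^1\hat\Phi\,dt$ estimates the first term of (3.6) with bias $O(sn_0/M)$. It equals $\sum_\ell\mathcal E_\ell(h_\ell)$, where
$$h_0(x)=x-\int_{t_0}^1q_{t,0}(x)\,dt,\qquad h_\ell(x)=-\int_{t_0}^1q_{t,\ell}(x)\,dt\quad(\ell\ge1).$$
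By (5.8) and $\min(x,t_0)\le\sqrt x/n_0$, we have $|h_\ell(x)|\lesssim\sqrt x/n_\ell$ for every $\ell$. The variance is thus $O(\sum_\ell s/(Mn_\ell))=O(s/(Mn_0))$.

*Step 5: inexact products.* A product of $B$ with $v$ has error $O(\delta s\|v\|)$. In the Chebyshev recurrence, an error is propagated over $i$ steps by a Chebyshev polynomial of the second kind, of norm at most $i+1$. Since $\delta sM^2$ is small, induction shows that the $i$th computed vector has error $O(i^2\delta s\|\psi\|)$.

The Chebyshev coefficients of $q_{t,\ell}$ are at most $2$ in modulus. So $\mathcal E_0(x)$ and $\hat\Phi(t)$ change, uniformly in $t$, by an amount with expectation $O(M^3\delta sd)$. We include this change in the term $y$ of (5.9).

Altogether, the conditional expected relative error is
$$O\Big(\frac{\Lambda n_0}M+\frac1{\sqrt{sn_0M}}+M^3\delta d+s\delta\Big).$$
Take $n_0\asymp(\epsilon s)^{-1/2}$, and let $M$ be a sufficiently large constant multiple of $n_0\epsilon^{-1}\log(1/\epsilon)$. Then $\Lambda\lesssim\log(1/\epsilon)$ and $M\lesssim\epsilon^{-2}$. For small enough $c$, the expected relative error is at most $\epsilon/10$. Markov's inequality gives the success probability. The cost is $O(s+\Lambda M)$, as claimed. ∎

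### Proof of Proposition 4.1

Now let $\Phi(t)$ count the eigenvalues of $A$ that are at most $t$. Then $Z(\beta)=\int\Phi\,d\mu$, where $d\mu=\beta e^{-\beta t}dt$ on $[0,\infty)$. Let $r$ be an integer equal to a large constant multiple of $\log(d/\epsilon)$, rounded up. Let $n_0$ be the least power of two that is at least $\sqrt{\beta r}$. Take $\kappa_n$ proportional to $u_n^r$, and use the filters
$$p_{t,n}(x(\phi))=\int\kappa_n(\xi)\,\mathbf 1\{x(\phi-\xi)\le t\}\,d\xi.$$
They have degree at most $rn$. Form $\hat\Phi$ as in Algorithm 1, with $B=A$ and moments up to degree $rn_\ell$. Return $\int\operatorname{round}\hat\Phi\,d\mu$.

We have $\int u_n^r\gtrsim1/(n\sqrt r)$ and $u_n(\xi)\le(\pi/(n\xi))^2$. Hence $\kappa_n$ has mass $O(2^{-r})$ outside $|\xi|\le2\pi/n$. Within that range, $\sqrt{\beta x(\phi-\xi)}$ and $\sqrt{\beta x(\phi)}$ differ by at most $\pi n_0/(n\sqrt r)$. Let $n\ge n_0$. If $\beta x(\phi)\le4r$, the squares of these numbers differ by $O(n_0/n)$. Otherwise both squares are at least $r$. With $x=x(\phi)$, it follows that
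$$\int|p_{t,n}(x)-\mathbf 1\{x\le t\}|\,d\mu(t)\le\int\kappa_n(\xi)\,\big|e^{-\beta x(\phi-\xi)}-e^{-\beta x}\big|\,d\xi\lesssim\frac{n_0}ne^{-\beta x}+2^{-r}.$$

Use this in place of (5.8) in Steps 3 and 5 above. The expected error is
$$O\big(\Lambda n_0Z(\beta)/M+\Lambda d\,2^{-r}+(rM)^3\delta d\big).$$
If $M$ is a large constant multiple of $n_0\epsilon^{-1}\log(1/\epsilon)$, this is at most $\epsilon Z(\beta)/3$. The cost is $\Theta(r\Lambda M)$, and Markov's inequality completes the proof. ∎

## 6. Conclusions and future work

For $s$-vector algorithms with polynomially accurate products, and for $5\le s\le1/\epsilon\le d$, the worst-case cost of PSD trace estimation is $\epsilon^{-3/2}s^{-1/2}$ up to logarithmic factors. Restarted deflation can therefore be improved by a polynomial factor when $s\ll1/\epsilon$. No choice of restarts, filters or postprocessing within the model recovers the Hutch++ rate with polynomially less storage.

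Several questions remain. The storage-dependent bound weakens as $\delta\to0$ and says nothing about exact products. We have matched it only for $f(x)=x$, and other functions covered by Theorem 3.1 may be harder. We have not optimized the logarithmic factors or tested Algorithm 1 numerically. Finally, replaying random vectors trades storage for inner products, and it would be interesting to prove a tradeoff between matvecs and inner products that allows replay.
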